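# Optimal Test-Time Scaling for Beam Search in LLM Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Beam search concentrates the test-time samples of a large language model (LLM) on a few promising prefixes. He et al. (2026) bounded its regret when likelihoods must be estimated from samples and an imperfect reward model scores only complete responses. Their algorithm uses $\widetilde O(kC(L^3+L/\kappa^2))$ next-token samples, with thresholds set from the unknown probabilities of the optimal tokens. Here $L$ is the horizon, $C$ is the token-level coverage, and $k$ bounds the number of prefixes per depth that beat the optimal one or trail it by less than $\kappa$ per token.

We introduce dyadically rescored beam search (DR-Beam). It attains the same regret with $\widetilde O(kC(L^2+1/\kappa^2))$ samples and needs no such thresholds. For $k\ge2$ and at least logarithmic horizons, we prove that no adaptive algorithm improves this budget by more than logarithmic factors. For $k=1$, the hypothesis of their main theorem, DR-Beam has regret $\delta$ with $\widetilde O(C(L+1/\kappa^2))$ samples. In that case we also determine the minimax reward-free budget up to universal constants.

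## 1 Introduction

A fixed LLM can answer more accurately when it is given more computation at inference time. Sequence-level methods such as Best-of-$N$ (Huang et al., 2025) and Best-of-Majority (Di et al., 2025) draw whole responses and select among them. They must sample a good response in one piece, which can take exponentially many attempts in the horizon $L$.

Beam search builds responses token by token and can avoid this cost. He et al. (2026) made the advantage rigorous for their confidence-filtered beam search (CF-Beam). Their budget is cubic in $L$, their filter needs the probability of every optimal token, and their lower bounds concern particular algorithms. Two questions remain:

1. *What is the smallest budget with which any algorithm can achieve their regret guarantee?*
2. *Can beam search reach that budget without knowing the optimal-token probabilities?*

We answer both in their sampling model.

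- **CF-Beam vs. DR-Beam.** We replace the token filter by lower confidence bounds on blocks of tokens, re-estimated on a dyadic schedule.
- **Regret Analysis.** DR-Beam saves a factor of $L$ in both terms of the budget, up to logarithms (Theorem 1). It also replaces the largest token coverage by a running average, and the constant $2$ in the reward-model term by any fixed $K>1$. The beam width and gap need not be known (Corollary 1).
- **Lower Bounds.** The new budget is optimal up to logarithms among all adaptive algorithms (Theorem 2). For a fixed gap, allowing a single competitor per depth raises the optimal horizon dependence from $L$ to $L^2$.
- **Reward-Model-Free Regret.** Under the assumption of He et al., the minimax budget for regret $\delta$ is $\Theta\big(C[L+(\kappa^{-2}+\kappa^{-1}\log L)\log(C/\delta)]\big)$ (Theorem 3).

## 2 Preliminaries

**Problem Setting and Decoding.** We fix a prompt and omit it from the notation. Responses lie in $\mathcal A^L$ for a finite vocabulary $\mathcal A$. The reference policy $\pi$ gives a prefix $s\in\mathcal A^t$ the probability $\pi(s)=\prod_{i\le t}\pi(s_i\mid s_{1:i-1})$. The true reward $r^\star$ and the reward model $\hat r$ map $\mathcal A^L$ to $[0,1]$, and only $\hat r$ can be evaluated.

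**Goal and Evaluation.** Let $y^\star=(a_1^\star,\dots,a_L^\star)$ maximize $r^\star$, and put $s_t^\star=a^\star_{1:t}$. We assume $\pi(y^\star)>0$. An algorithm with output $\hat y$ has regret $\mathrm{Reg}=r^\star(y^\star)-\mathbb E\,r^\star(\hat y)$.

**Computational Complexity.** A policy query at a prefix $s$ returns one independent draw from $\pi(\cdot\mid s)$. It is a *step-$t$* query if $s$ has length $t-1$. Budgets bound the number of queries on every run. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants, and $\widetilde O$ hides logarithmic factors, none of which involves $|\mathcal A|$.

**Coverage Coefficient.**

**Definition 1.** Let $C_t^\star=1/\pi(a_t^\star\mid s_{t-1}^\star)$, and set
$$C^\star_{\max}=\max_t C_t^\star,\qquad C^\star_{\rm avg}=\max_t\frac1t\sum_{i\le t}C_i^\star,\qquad \overline C=\prod_t C_t^\star .$$

Note that $C^\star_{\max}/L\le C^\star_{\rm avg}\le C^\star_{\max}$.

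## 3 Algorithm

**Confidence-Filtered Beam Search (CF-Beam).** CF-Beam draws $N$ tokens at each beam prefix, discards those with frequency below $(1-1/L)/C_t^\star$, and ranks the rest by accumulated empirical log-likelihood. The filter resolves each token probability to relative accuracy $1/L$, which takes about $L^2C^\star_{\max}$ samples per prefix. Scores are never revised, so a lucky estimate benefits all descendants of a prefix.

**Dyadically Rescored Beam Search (DR-Beam).** We estimate whole blocks from fresh samples, so that errors within a block largely cancel. The inputs are a width $b$, an integer $M\ge L$, and $\delta\in(0,1)$. Put
$$\Lambda=\log(5bM^3/\delta),\qquad h=\lfloor\log_2L\rfloor+1,\qquad \mathcal G=\{2^j:j\in\mathbb Z\}\cap[1/M,M].$$
For a count $X$ out of $n$ draws and a real $q$, define
$$g_q(X)=\mathbf 1\{X\ge q\}\prod_{j=X+1}^n\Big(1-\frac qj\Big).$$
This is an estimate of the $q$-th power of the token probability. For example, $g_1(X)=X/n$. The *block score* of counts $X_1,\dots,X_\ell$ is
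$$\mathrm{LCB}_n(X_1,\dots,X_\ell)=\max_{q\in\mathcal G}\frac1q\Big(\sum_{i=1}^\ell\log g_q(X_i)-\Lambda\Big),\qquad \log0=-\infty .$$
Let $\ell(t)$ be the largest power of two dividing $t$. Round $t$ uses the block $I_t=\{t-\ell(t)+1,\dots,t\}$ and the sample size $N_t=\lceil M/t\rceil$.

> **Algorithm 1: DR-Beam**
>
> 1. Set $\mathcal B_0=\{\emptyset\}$ and $Q(\emptyset)=0$.
> 2. For $t=1,\dots,L$:
>    - **Propose.** For each $s\in\mathcal B_{t-1}$, draw $N_t$ tokens at $s$. Let $\mathcal D_t$ be the set of all resulting one-token extensions.
>    - **Resample.** For each $s\in\mathcal B_{t-1}$ and $i\in I_t$, draw a fresh histogram $H_{s,i}$ of $N_t$ tokens at $s_{1:i-1}$.
>    - **Score.** For each $s'\in\mathcal D_t$ with parent $s$, let $X_i$ be the count of $s'_i$ in $H_{s,i}$. Set $Q(s')=Q(s'_{1:t-\ell(t)})+\mathrm{LCB}_{N_t}\big((X_i)_{i\in I_t}\big)$.
>    - **Prune.** Let $\mathcal B_t$ hold the top $b$ elements of $\mathcal D_t$ by $Q$, breaking ties arbitrarily.
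> 3. Output the $y\in\mathcal B_L$ with the largest $Q(y)$ among those with $\hat r(y)\ge1-\epsilon_{\rm opt}$. If there is none, output any response.

The tolerance $\epsilon_{\rm opt}$ is defined in Assumption 2, and Remark 1 gives selection rules that do not use it. Every score is a sum of at most $h$ block scores, one for each nonzero binary digit of the depth.

## 4 Regret Analysis

### 4.1 Technical Assumptions

We keep the two reward assumptions of Di et al. (2025) and He et al. (2026).

**Assumption 1 (Reward estimation error).** $\mathbb E_{y\sim\pi}(r^\star(y)-\hat r(y))^2\le\epsilon_{\rm RM}^2$.

**Assumption 2 (Globally optimal response).** The maximizer $y^\star$ is unique, $r^\star(y^\star)=1$, and $\hat r(y^\star)\ge1-\epsilon_{\rm opt}$.

We measure the alignment of likelihood and reward by a quantity that is finite on every instance.

**Definition 2 (Prefix rank).** For $\kappa>0$, let
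$$k(\kappa)=\max_{t\in[L]}\#\{s\in\mathcal A^t:\ \pi(s)>e^{-\kappa t}\pi(s_t^\star)\}.$$

Prefix competitiveness, Assumption 3 of He et al., says that $k(\kappa)=1$. Their Remark 2 extends their main theorem to $k(\kappa)\le k$. The next observation explains why the dependence on $\kappa$ matters.

**Proposition 1.** If $k(\kappa)=1$, then $\log\overline C\le(\tfrac12\log^2|\mathcal A|+2)/\kappa$.

The proof is in Appendix A. On a fixed vocabulary, a prefix-competitive instance with $\overline C=e^{\Omega(L)}$ therefore has $\kappa=O(1/L)$. A budget term $L/\kappa^2$ is then at least cubic in $L$.

### 4.2 Regret Upper Bound

The analysis needs two things: no candidate is overrated, and the optimal prefix is only slightly underrated.

**Definition 3 (Good events).**

(i) *Validity event* $\mathcal E_{\rm val}$: for every $t$ and $s'\in\mathcal D_t$, the block score of $s'$ is at most $\sum_{i\in I_t}\log\pi(s'_i\mid s'_{1:i-1})$.

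(ii) *Accuracy event* $\mathcal E_{\rm acc}$: whenever $s^\star_{t-1}\in\mathcal B_{t-1}$, we have $s_t^\star\in\mathcal D_t$, and its block score is at least
$$-\sum_{i\in I_t}\log C_i^\star-6\Big(\frac{\Lambda}{N_t}\sum_{i\in I_t}C_i^\star\Big)^{1/2}.$$

**Theorem 1 (Regret of DR-Beam).** Algorithm 1 makes at most $4h^2bM$ policy queries and $b$ reward calls. Let Assumptions 1 and 2 hold. Suppose that $\kappa>0$, $K>1$, $b\ge k(\kappa)$, and
$$M\ge\Lambda\max\Big\{16LC^\star_{\max},\ \frac{37hC^\star_{\rm avg}}{\kappa^2},\ \frac{9hL^2C^\star_{\rm avg}}{\log^2K}\Big\}.\tag{1}$$
Then
$$\mathrm{Reg}\le\underbrace{\delta}_{\text{search error}}+\underbrace{\epsilon_{\rm opt}+K\sqrt{\overline C\epsilon_{\rm RM}^2}}_{\text{reward-model error}}.\tag{2}$$
If $k(\kappa)=1$, the first two terms in (1) suffice, and $\mathrm{Reg}\le\delta$.

The three terms in (1) pay for seeing the optimal tokens, ranking prefixes, and rejecting responses that are too unlikely for $\hat r$ to be trusted.

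**Proof sketch.** We show that $\mathbb E g_q(X)\le p^q$ for $X\sim\mathrm{Bin}(n,p)$ and every real $q$. Positive $q$ gives validity, however rare the tokens are. Negative $q$ gives accuracy on the optimal path. Scoring samples are independent of the choice of candidates, so a union bound over the blocks actually scored suffices. On both events, only prefixes counted by $k(\kappa)$ can tie or beat $s_t^\star$. The same comparison at depth $L$ gives $\pi(\hat y)\ge1/(K^2\overline C)$, which controls the reward error at $\hat y$. Appendix B has the full proof.

**Remark 1 (Other selection rules).** Bound (2) also holds with either of these rules in Step 3:

- If $\overline C$ is known, as it is for CF-Beam, maximize $\hat r(y)$ subject to $Q(y)\ge-\log(K^2\overline C)$.
- If $\epsilon_{\rm RM}$ is known, maximize $\hat r(y)-\epsilon_{\rm RM}e^{-Q(y)/2}$ over responses with finite score.

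Thus any one of the three numbers $\epsilon_{\rm opt}$, $\epsilon_{\rm RM}$, $\overline C$ is enough. The search itself uses none of them.

**Corollary 1 (Sample complexity).** There is an algorithm whose only inputs are $L$, $\delta$, $\epsilon_{\rm opt}$ and a budget, with the following guarantee. For every fixed $K>1$ and every instance satisfying Assumptions 1 and 2, it achieves (2) once the budget exceeds
$$\widetilde O\Big(C^\star_{\rm avg}\,\inf_{\kappa>0}\ k(\kappa)\big(L^2+\kappa^{-2}\big)\Big).$$

### 4.3 Comparison with Other Test-time Methods

The table lists total budgets up to logarithms, with $C=C^\star_{\max}$ and $k=k(\kappa)$. The regret bound of He et al. is (2) with $K=2$.

| Setting and target | He et al. (2026) | Theorem 1 |
|---|---|---|
| $k=1$, bound (2) | $C(L^3+L/\kappa^2)$ (Theorem 2) | $C(L+1/\kappa^2)$ |
| $k=1$, regret $\delta$ | $CL/\kappa^2$ (Corollary 2) | $C(L+1/\kappa^2)$ |
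| $k\ge2$, bound (2) | $kC(L^3+L/\kappa^2)$ (Remark 2) | $kC(L^2+1/\kappa^2)$ |

Best-of-Majority attains a reward-model error of the same order with $\widetilde O(L\overline C)$ tokens. Corollary 1 is exponentially cheaper when $k(1/L)$ and $C^\star_{\rm avg}$ are polynomial in $L$ and $\overline C$ is exponential. It is never more expensive by more than a factor $\widetilde O(LC^\star_{\rm avg})$. Indeed, each prefix counted by $k(1/L)$ has probability above $1/(e\overline C)$, so $k(1/L)\le e\overline C$.

### 4.4 Budget Lower Bound

Let $\mathcal I(L,C,k,\kappa)$ be the class of horizon-$L$ instances, over all finite vocabularies, that satisfy Assumptions 1 and 2, $C^\star_{\max}\le C$ and $k(\kappa)\le k$. Here a reward call also counts as one query, which does not change the order of the upper bounds.

**Theorem 2.** Let $C\ge4$, $k\in\mathbb N$, $\kappa\in(0,1]$, $K\ge2$, and $L\ge2\log_2(8kC/\kappa)$. Suppose a randomized adaptive algorithm makes at most $B$ queries and satisfies
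$$\mathrm{Reg}\le\tfrac18+K\Big(\epsilon_{\rm opt}+\sqrt{\overline C\epsilon_{\rm RM}^2}\Big)$$
throughout $\mathcal I(L,C,k,\kappa)$. Then
$$B\gtrsim C\Big(L+\frac1{\kappa^2}\Big)\quad\text{if }k=1,\qquad B\gtrsim\frac{kC}{\log^2(2k)}\Big(\frac{L^2}{\log^2K}+\frac1{\kappa^2}\Big)\quad\text{if }k\ge2 .$$
This holds even if the algorithm may query arbitrary prefixes and is told $\epsilon_{\rm opt}$, $\epsilon_{\rm RM}$ and every $C_t^\star$.

Theorems 1 and 2 agree up to logarithms for all $2\le K\le e^{\sqrt L}$. They therefore also give the optimal trade-off between budget and reward-model error in this range. The hard instances, built in Appendix C, use $O(Ce^{\kappa L})$ tokens. This is $O(C)$ when $\kappa=O(1/L)$.

### 4.5 Extension to Reward Model Free Setting

When $k(\kappa)=1$, a beam of width one with a depth-dependent vote target removes the remaining logarithmic gap. Let $\phi(v)=2\log\cosh(v/2)$.

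> **Algorithm 2: Self-consistent decoding with vote targets**
>
> 1. Given $C,\kappa,\delta$, set $m_t=1+\lceil\log(8Ct^2/\delta)/\phi(\kappa t)\rceil$ and $m=\sum_{t\le L}m_t$.
> 2. For $t=1,\dots,L$, query the current prefix until some token has appeared $m_t$ times, and append that token.
> 3. Output the completed response. If it is unfinished after $\lceil8C(m+\log(2/\delta))\rceil$ queries, stop and output any response.

**Theorem 3.** Let $L\ge1$, $C\ge4$, $\kappa\in(0,1]$ and $\delta\in(0,1/8]$. Consider algorithms that know these four numbers and have no reward model. The smallest budget that guarantees $\mathrm{Reg}\le\delta$ throughout $\mathcal I(L,C,1,\kappa)$ satisfies
$$B^\star\asymp C\Big[L+\Big(\frac1{\kappa^2}+\frac{\log L}{\kappa}\Big)\log\frac C\delta\Big].$$
Algorithm 2 attains this order.

The proof is in Appendix D.

## 5 Related Works

The closest work is He et al. (2026), which supplies the model, the token-level coverage and the rank condition. Their analysis uses binomial factorial moments of integer order. Our score extends these moments to real orders and uses them inside the algorithm. Distrusting the reward model on unlikely responses follows Huang et al. (2025) and Di et al. (2025).

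Estimating the likelihood of a *given* sequence from samples is well studied. Van Opheusden et al. (2020) use inverse binomial sampling. Adar (2025) reduces the cost of simulating a distribution with prefix-conditional samples from cubic to quadratic in the length, and proves a quadratic lower bound for estimating masses. In our problem the sequences are chosen using the noisy estimates themselves, and the lower bounds concern regret. The dyadic partition is the one used for private counting by Dwork et al. (2010) and Chan et al. (2011).

Step-by-step voting appears in Meyerson et al. (2025) and Rege (2026). The new parts of Theorem 3 are the schedule and the matching lower bound. Our planted instances adapt Rege's hidden-path family, and the change-of-measure tools are standard in bandit theory (Kaufmann et al., 2016).

## 6 Conclusion and Limitations

Rescoring dyadic blocks makes beam search minimax optimal up to logarithms and removes its oracle thresholds. Several limitations remain. Logarithmic gaps persist for $k\ge2$, and Theorem 2 excludes very short horizons. Optimality is in the worst case over a class, so particular instances may be much easier. The final selection needs one scalar of side information, and we have not tested the algorithms empirically.

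---

The appendices use four standard facts, (F1)–(F4), which are stated in Appendix E.

## A Proof of Proposition 1

Comparing $s_t^\star$ with its siblings gives $C_t^\star\le1+|\mathcal A|e^{-\kappa t}$. Since $\log(1+e^v)\le\max\{v,0\}+e^{-|v|}$,
$$\log\overline C\le\frac1\kappa\int_{-\infty}^{\log|\mathcal A|}\log(1+e^v)\,dv\le\frac{\frac12\log^2|\mathcal A|+2}{\kappa}.\qquad\blacksquare$$

## B Regret Upper Bound: Proof of Theorem 1 and Corollary 1

### B.1 Technical Lemmas: Block Scores

**Lemma 1.** If $X\sim\mathrm{Bin}(n,p)$ with $p>0$, then $\mathbb Eg_q(X)\le p^q$ for every real $q$.

*Proof.* If $q>n$, then $g_q\equiv0$. Otherwise put $\nu=n-q\ge0$ and $J=\min\{n,\lfloor\nu\rfloor\}$. We have $g_q(n-i)=\binom\nu i/\binom ni$ for $0\le i\le J$, and $g_q(n-i)=0$ for $J<i\le n$. Hence
$$\mathbb Eg_q(X)=p^q\sum_{i=0}^J\binom\nu ip^{\nu-i}(1-p)^i .$$
The sum is the degree-$J$ Taylor polynomial of $z\mapsto z^\nu$ around $p$, evaluated at $1$. The Lagrange remainder is $\binom\nu{J+1}\xi^{\nu-J-1}(1-p)^{J+1}$ for some $\xi\in[p,1]$. It is nonnegative because $J\le\nu$, so the sum is at most $1$. $\blacksquare$

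**Lemma 2.** Let $X_i\sim\mathrm{Bin}(n,p_i)$, $i\le\ell$, be independent, with $p_i>0$ and $\ell,n\le M$. Put $u=\sum_i\log p_i$ and $S=\sum_i1/p_i$.

(a) $\mathbb P(\mathrm{LCB}_n>u)\le|\mathcal G|e^{-\Lambda}$.

(b) If $np_i\ge16\Lambda$ for all $i$, then $\mathbb P\big(\mathrm{LCB}_n<u-6\sqrt{\Lambda S/n}\big)\le(\ell+1)e^{-\Lambda}$.

*Proof.* Lemma 1, independence and Markov's inequality give, for each real $q$,
$$\mathbb P\Big(\sum_i\log g_q(X_i)>qu+\Lambda\Big)\le e^{-\Lambda}.\tag{3}$$
A union bound over $q\in\mathcal G$ proves (a).

For (b), let $q_0=\sqrt{\Lambda n/S}$. From $S\ge1/p_i$ we get $q_0\le\sqrt{\Lambda np_i}\le np_i/4\le M$. From $S\le\ell n/(16\Lambda)$ and $\Lambda\ge1$ we get $q_0\ge4/M$. So $\mathcal G$ contains some $q=\zeta q_0$ with $\zeta\in(1/2,1]$.

Apply (F1) to each count and (3) to $-q$. Except with probability $(\ell+1)e^{-\Lambda}$,
$$X_i\ge np_i/2\ge2q\ \text{ for all } i,\qquad \sum_i\log g_{-q}(X_i)\le-qu+\Lambda .$$
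On this event, the bound $\log(1-z)\ge-4z/3$ for $0\le z\le1/4$ yields
$$\log\big(g_q(X_i)g_{-q}(X_i)\big)=\sum_{j=X_i+1}^n\log\Big(1-\frac{q^2}{j^2}\Big)\ge-\frac{4q^2}{3X_i}\ge-\frac{8q^2}{3np_i}.$$
Summing over $i$ gives $\sum_i\log g_q(X_i)\ge qu-\Lambda-8q^2S/(3n)$. Therefore
$$\mathrm{LCB}_n\ge u-\frac{2\Lambda}q-\frac{8qS}{3n}=u-\Big(\frac2\zeta+\frac{8\zeta}3\Big)\sqrt{\frac{\Lambda S}n}.$$
The factor in parentheses is at most $16/3$ on $[1/2,1]$. $\blacksquare$

**Lemma 3.** We always have $\mathbb P(\mathcal E_{\rm val}^c)\le2\delta/5$. If $M\ge16\Lambda LC^\star_{\max}$, then $\mathbb P(\mathcal E_{\rm acc}^c)\le3\delta/5$.

*Proof.* Condition on everything up to and including the proposals of round $t$. The set $\mathcal D_t$ is then fixed. For each candidate, the counts $X_i$ are independent binomials. Their parameters are positive, because every token of the candidate was once sampled. There are at most $bN_t\le bM$ candidates per round, and $|\mathcal G|\le2M$. Lemma 2(a) thus gives
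$$\mathbb P(\mathcal E_{\rm val}^c)\le2bLM^2e^{-\Lambda}\le2\delta/5.$$

Under the stated condition, $N_t\ge M/L\ge16\Lambda C^\star_{\max}$. Given any history with $s^\star_{t-1}\in\mathcal B_{t-1}$, the proposals miss $a_t^\star$ with probability at most $e^{-N_t/C_t^\star}\le e^{-\Lambda}$. If they contain it, Lemma 2(b) applies to the fresh counts. Summing over rounds gives
$$\mathbb P(\mathcal E_{\rm acc}^c)\le L(L+2)e^{-\Lambda}\le3\delta/5.\qquad\blacksquare$$

### B.2 Proof of Theorem 1 and Remark 1

**Budget.** Round $t$ makes at most $b(\ell(t)+1)N_t\le4bM\ell(t)/t$ policy queries. Write $t=2^jv$ with $v$ odd. Then $\ell(t)/t=1/v$, with $0\le j<h$ and $v<2^h$. Hence $\sum_t\ell(t)/t\le h\sum_{v<2^h}1/v\le h^2$, and the total is at most $4h^2bM$.

**Survival.** Work on $\mathcal E_{\rm val}\cap\mathcal E_{\rm acc}$, which has probability at least $1-\delta$ by Lemma 3. Validity and induction on the depth give
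$$Q(s)\le\log\pi(s)\quad\text{for every candidate } s.\tag{4}$$
Let $\eta=6\sqrt{h\Lambda C^\star_{\rm avg}/M}$. The second term of (1) gives $\eta<\kappa$. We prove by induction that
$$s_t^\star\in\mathcal B_t\quad\text{and}\quad Q(s_t^\star)\ge\log\pi(s_t^\star)-\eta t.\tag{5}$$

This holds for $t=0$. Suppose it holds at all depths below $t$, so that $s_t^\star\in\mathcal D_t$. Put $t_0=t$ and $t_{j+1}=t_j-\ell(t_j)$ until $0$ is reached. There are at most $h$ blocks $I_{t_j}$, and they partition $[t]$. The score $Q(s_t^\star)$ is the sum of the block scores of the prefixes $s^\star_{t_j}$. Since $N_{t_j}\ge M/t$, accuracy and Cauchy–Schwarz give
$$\log\pi(s_t^\star)-Q(s_t^\star)\le6\sqrt{\frac{\Lambda t}M}\sum_j\Big(\sum_{i\in I_{t_j}}C_i^\star\Big)^{1/2}\le6\Big(\frac{\Lambda th}M\sum_{i\le t}C_i^\star\Big)^{1/2}\le\eta t .$$
By (4), any $s\in\mathcal D_t$ with $Q(s)\ge Q(s_t^\star)$ has $\pi(s)>e^{-\kappa t}\pi(s_t^\star)$. At most $k(\kappa)\le b$ prefixes have this property, including $s_t^\star$. So $s_t^\star$ survives under any tie-breaking rule, which proves (5).

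**Selection.** By Assumption 2, $y^\star$ is eligible in Step 3, so $Q(\hat y)\ge Q(y^\star)$. If $k(\kappa)=1$, the preceding paragraph forces $\hat y=y^\star$.

In general, the third term of (1) gives $\eta L\le2\log K$. By (4) and (5),
$$\log\pi(\hat y)\ge Q(\hat y)\ge Q(y^\star)\ge-\log(K^2\overline C).$$
Assumption 1 implies $|r^\star(y)-\hat r(y)|\le\epsilon_{\rm RM}/\sqrt{\pi(y)}$ whenever $\pi(y)>0$. Therefore
$$r^\star(\hat y)\ge1-\epsilon_{\rm opt}-K\sqrt{\overline C\epsilon_{\rm RM}^2}.\tag{6}$$
Outside the good events the loss is at most $1$. This proves the theorem.

Under the first rule of Remark 1, $y^\star$ is again eligible. Thus $\hat r(\hat y)\ge1-\epsilon_{\rm opt}$ and $\pi(\hat y)\ge1/(K^2\overline C)$, which give (6). Under the second rule, (4) shows that the objective at $y$ is at most $r^\star(y)$. Its value at $y^\star$ is at least the right side of (6), so (6) holds again. $\blacksquare$

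### B.3 Proof of Corollary 1

Take an integer $W\ge L$ and let $J=\lfloor\log_2W\rfloor+1$. For each power of two $b\le W/L$, run Steps 1 and 2 with $M=\lfloor W/b\rfloor$ and confidence parameter $\delta/J$. Pool the final beams, give each response its largest score, and apply Step 3. This uses at most $4h^2JW$ policy queries and $2W$ reward calls, and we choose the largest $W$ that fits the budget. Every run has $\Lambda\le\log(5W^4/\delta)$.

Suppose that, for some $\kappa$ and a large enough constant $c_K$,
$$W\ge c_K\,h\log(5W^4/\delta)\,k(\kappa)\,C^\star_{\rm avg}(L^2+\kappa^{-2}).$$
Since $LC^\star_{\max}\le L^2C^\star_{\rm avg}$, there is a run with $k(\kappa)\le b<2k(\kappa)$ that satisfies (1). By Lemma 3, with probability at least $1-\delta$, all runs are valid and this run is accurate. Then (4) holds on the pool, and the pool contains $y^\star$ with $Q(y^\star)\ge-\log(K^2\overline C)$. The proof of (6) uses nothing else about the search. $\blacksquare$

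## C Budget Lower Bound: Proof of Theorem 2

In every construction $r^\star$ is the indicator of $y^\star$, so regret equals the probability of failure. In this appendix, all members of a family share the same $\epsilon_{\rm opt}$, $\epsilon_{\rm RM}$ and $(C_t^\star)_t$. We truncate the algorithm at $B$ queries, so that it can also be run against auxiliary oracles. Put $d=\lfloor\log_2k\rfloor$, and note that $L\ge2d$.

### C.1 Planted Paths

Let $A_t=2$ for $t\le d$. For $t>d$, let $A_t=\lfloor Ce^{\kappa t}\rfloor$ and $p_t=e^{\kappa t}/A_t\in[1/C,2/C]$. Draw $\theta$ uniformly from $\prod_t[A_t]$.

At step $t$ the next token is uniform on $[A_t]$, with one exception. If $t>d$ and the prefix is $\theta_{1:t-1}$, then $\theta_t$ has probability $p_t$, and the other tokens of $[A_t]$ share the rest equally. Set $\hat r=r^\star=\mathbf 1\{y=\theta\}$, so that $\epsilon_{\rm opt}=\epsilon_{\rm RM}=0$.

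At depths $t\le d$, at most $2^d$ prefixes have positive probability. For $t>d$, take any $s\in\mathcal A^t$ other than $\theta_{1:t}$. Each of its conditional probabilities is at most the corresponding one along $\theta$, and the last is at most $1/A_t=e^{-\kappa t}p_t$. Hence the instance lies in $\mathcal I(L,C,k,\kappa)$, and the algorithm outputs $\theta$ with probability at least $7/8$.

**Lemma 4.** Under the hypotheses of Theorem 2, $B\ge kC/(36\kappa^2\log_2^2(2k))$.

*Proof.* Since $2^L\ge8kC/\kappa^2$, we may assume $B+1\le2^L/4$. Let $F$ be the event that $\theta$ is output or submitted to the reward model.

Let $P$ be the joint law of $\theta$ and the run when all reward calls are answered by $0$. This run agrees with the true one until $\theta$ is submitted, so $P(F)\ge7/8$. Let $P_0$ be the law when, in addition, every step-$t$ token is uniform on $[A_t]$. Under $P_0$ the run is independent of $\theta$, so $P_0(F)\le(B+1)2^{-L}\le1/4$. By (F3), $\mathrm{KL}(P_0\|P)\ge1/2$.

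Under $P_0$, a step-$t$ query is at $\theta_{1:t-1}$ with probability at most $2^{1-t}$. For $t>d$, (F4) bounds the divergence there by $\mathrm{kl}(p_te^{-\kappa t},p_t)\le4\kappa^2t^2/C$. Writing $t=d+1+j$ with $j\ge0$,
$$t^22^{1-t}\le(d+1)^22^{-d}\,(1+j)^22^{-j}\le\tfrac94(d+1)^22^{-d}.$$
Now (F2) gives $1/2\le9B\kappa^2(d+1)^2/(C2^d)$. The claim follows because $2^d\ge k/2$. $\blacksquare$

**Lemma 5.** Take $d=0$ and any $L\ge1$. Suppose an algorithm with $B$ queries outputs $\theta$ with probability at least $7/8$, and that $B\gtrsim C/\kappa^2$. Then $B\gtrsim C(L+\kappa^{-1}\log L\log C)$.

*Proof.* Let $n_t$ be the expected number of step-$t$ queries, and put $w=(B+1)/C$. Fix $t<L$.

The planted law at step $i$ mixes the uniform law with a point mass at $\theta_i$ of some weight $\rho_i\le2/C$. Attach to each query at a step $i>t$ a hidden independent coin with heads probability $\rho_i$. Answer $\theta_i$ if the prefix is $\theta_{1:i-1}$ and the coin shows heads, and answer uniformly otherwise. This reproduces the true oracle.

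Call a query *revealing* if it is of the first kind, or if it is a reward call at $\theta$. Stop the run at the first revealing query, before answering it. Let $F$ be the event that the run is stopped or outputs $\theta$. The law $P$ of this experiment has $P(F)\ge7/8$.

Let $P'$ be the same experiment with the planted law at step $t$ replaced by the uniform law. Under $P'$, all answers given at steps $i\ge t$ are uniform and all observed rewards are zero. So $P'$ is a stopped version of a run that is independent of $\theta_{t:L}$ and of the coins. In that run:

- A policy query is revealing with probability at most $2/(CA_t)$, since it needs both the token $\theta_t$ and heads.
- A reward call or the output equals $\theta$ with probability at most $1/(A_tA_{t+1})\le2/(CA_t)$.

Hence $P'(F)\le2w/A_t$.

The two experiments differ only at the prefix $\theta_{1:t-1}$, where the divergence is $\mathrm{kl}(p_t,1/A_t)\le p_t\kappa t\le2\kappa t/C$. By (F2), (F3) and $A_t\ge Ce^{\kappa t}/2$,
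$$\frac{2\kappa t}C\,n_t\ge\frac12\log\frac{A_t}{8w}\ge\frac12\big(\kappa t+\log C-\log(16w)\big).$$
Let $H=\sum_{t<L}1/t$, so that $\log L\le H\le\log(eL)$. Dividing by $\kappa t/2$ and summing over $t<L$ gives
$$4w+\kappa^{-1}H\log(16w)\ge L-1+\kappa^{-1}H\log C .$$
Since $w\gtrsim\kappa^{-2}\ge1$, Young's inequality gives
$$\kappa^{-1}H\log(16w)\le O(w^{3/4}L^{1/4})\le L/2+O(w).$$
Thus $w\gtrsim L+\kappa^{-1}\log L\log C$. Finally, $B\ge1$ implies $B\ge Cw/2$. $\blacksquare$

### C.2 Unlikely Responses with High Estimated Reward

From here on, any probability left unspecified at a prefix is spread uniformly over $\lceil Ce^{\kappa L}\rceil$ extra *filler* tokens. A filler token thus has conditional probability at most $e^{-\kappa L}/C$.

**Lemma 6.** Under the hypotheses of Theorem 2 with $k\ge2$, $B\ge kCL^2/(128\log^2(64kK^2))$.

*Proof.* Let $\gamma=\log(64kK^2)/(L-d)$, and draw $\theta$ uniformly from $\{0,1\}^d$. The first $d$ tokens are fair bits. At a prefix $u0^j$ with $u\in\{0,1\}^d$ and $j\ge0$, token $0$ has probability $1/C$ if $u=\theta$, and $e^{-\gamma}/C$ otherwise. Put $y_u=u0^{L-d}$. Let $y^\star=y_\theta$, and let $\hat r$ be the indicator of the set of all $y_u$.

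At each depth, at most $2^d$ prefixes of positive probability avoid filler tokens. Every other prefix is less likely than the optimal one by a factor of at least $e^{\kappa L}$. So the instance lies in $\mathcal I(L,C,k,\kappa)$. It has $\epsilon_{\rm opt}=0$ and
$$\overline C\epsilon_{\rm RM}^2=(2^d-1)e^{-\gamma(L-d)}\le\frac1{64K^2}.$$
Hence, under the joint law $P$ of $\theta$ and the run, $\hat y=y_\theta$ with probability at least $3/4$.

Let $P_0$ use the probability $e^{-\gamma}/C$ for every $u$. Since $\hat r$ does not depend on $\theta$, we have $P_0(\hat y=y_\theta)\le2^{-d}\le1/2$. Under $P_0$, each query lies on the chain indexed by $\theta$ with probability at most $2^{-d}$. By (F2)–(F4),
$$\frac18\le\mathrm{KL}(P_0\|P)\le B\,2^{-d}\,\frac{2\gamma^2}C .$$
The claim follows from $2^d\ge k/2$ and $L-d\ge L/2$. $\blacksquare$

For $k=1$, Theorem 2 follows from Lemmas 4 and 5. For $k\ge2$, it follows from Lemmas 4 and 6, because $\log(64kK^2)\lesssim\log(2k)\log K$. $\blacksquare$

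## D Proof of Theorem 3

### D.1 Upper Bound

Consider the vote at $s^\star_{t-1}$. For a token $a\ne a_t^\star$ of positive probability, let $\rho_a=C_t^\star\,\pi(a\mid s^\star_{t-1})$. Then $\rho_a\le e^{-\kappa t}$ and $\sum_a\rho_a\le C$.

Token $a$ reaches $m_t$ votes before $a_t^\star$ only if it takes at least $m_t$ of the first $2m_t-1$ draws that fall in $\{a,a_t^\star\}$. Its count among these draws is $Y\sim\mathrm{Bin}(2m_t-1,\rho_a/(1+\rho_a))$. Markov's inequality applied to $\rho_a^{-Y}$ gives
$$\mathbb P(Y\ge m_t)\le\rho_a^{m_t}\Big(\frac2{1+\rho_a}\Big)^{2m_t-1}\le2\rho_a\Big(\frac{4\rho_a}{(1+\rho_a)^2}\Big)^{m_t-1}\le2\rho_ae^{-(m_t-1)\phi(\kappa t)} .$$
Summing over $a$ and $t$, a wrong token is appended with probability at most $\sum_t\delta/(4t^2)<\delta/2$.

Suppose instead that the cap $B$ is reached with an unfinished response and no wrong token. Then all queries were at optimal prefixes, and fewer than $m$ of them returned the optimal token. Each such query returns it with conditional probability at least $1/C$. By (F1), this event has probability at most $\mathbb P(\mathrm{Bin}(B,1/C)<m)\le e^{-B/(8C)}\le\delta/2$. So $\mathrm{Reg}\le\delta$.

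It remains to bound $m$. We have $1/\phi(v)\lesssim v^{-2}+v^{-1}$, because $\phi$ is positive and continuous on $(0,\infty)$, with $\phi(v)\sim v^2/4$ at $0$ and $\phi(v)\sim v$ at infinity. Hence
$$m\lesssim L+(\kappa^{-2}+\kappa^{-1}\log L)\log(C/\delta)+\kappa^{-1}\log^2L .$$
The last term is at most $\kappa^{-2}+\log^4L\lesssim\kappa^{-2}+L$, which gives the stated budget.

### D.2 Lower Bound

Fix an algorithm with budget $B$ and regret at most $\delta$. Put $p=1/C\le1/4$. We keep the indicator rewards and filler tokens of Appendix C.

**Step 1: the term $C\kappa^{-2}\log(C/\delta)$.** Let $n=\lfloor C/2\rfloor$ and $y_u=u0^{L-1}$ for $u\in[n]$. In instance $\theta\in[n]$, the optimal response is $y_\theta$, and each of its tokens has conditional probability $p$. Each token of every other $y_u$ has conditional probability $pe^{-\kappa}$. These instances lie in $\mathcal I(L,C,1,\kappa)$.

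In instance $1$, some $y_\theta$ with $\theta\ne1$ is output with probability at most $\delta/(n-1)$. Compare instance $\theta$ with instance $1$. The divergence at the root is $p\kappa(1-e^{-\kappa})\le p\kappa^2$. Elsewhere, (F4) bounds it by $(p\kappa)^2/(pe^{-\kappa}(1-p))\le4p\kappa^2$. So (F2) and (F3) give
$$4p\kappa^2B\ge\frac12\log\frac{n-1}{4\delta}.$$
Since $n-1\ge\max\{1,C/6\}$ and $\delta\le1/8$,
$$B\gtrsim C\kappa^{-2}\log(C/\delta).\tag{7}$$

**Step 2: the terms $CL$ and $C\kappa^{-1}\log L\log C$.** By (7), Lemma 5 applies and gives both.

**Step 3: the term $C\kappa^{-1}\log L\log(1/\delta)$.** In the base instance, $y^\star=0^L$ and token $0$ has probability $p$ at every prefix $0^j$. An extra token $z$ has probability zero at these prefixes. Any prefix ending in $z$ is followed by $z$ with probability one.

Alternative $t$ changes the policy only at $0^{t-1}$. There, $z$ gets probability $p$ and token $0$ gets $p'=pe^{-\kappa t}$. The optimal response is $0^{t-1}z^{L-t+1}$.

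At depth $i\ge t$, the optimal prefix has probability $p^t$, while $\pi(0^i)=p^ie^{-\kappa t}\le p^te^{-\kappa i}$. At every depth $i$, the optimal prefix has probability at least $p^i$, and a prefix containing filler has probability at most $p^ie^{-\kappa L}$. All remaining competitors have probability zero. So the base instance and all the alternatives lie in $\mathcal I(L,C,1,\kappa)$.

The divergence from the base instance to alternative $t$, at the changed prefix, is
$$p\kappa t+(1-p)\log\frac{1-p}{1-p-p'}\le p(\kappa t+2).$$
Let $n_t$ be the expected number of queries at $0^{t-1}$ in the base instance. Applying (F2) and (F3) to the event $\{\hat y=0^L\}$ gives
$$n_t\,p(\kappa t+2)\ge\frac12\log\frac1{4\delta}\ge\frac16\log\frac1\delta .$$
Moreover,
$$\sum_{t\le L}\frac1{\kappa t+2}\ge\frac1\kappa\log\frac{\kappa L}3\ge\frac{\log L}\kappa-\frac3{\kappa^2}.$$
Summing the bounds on $n_t$ yields $6B\ge C(\kappa^{-1}\log L-3\kappa^{-2})\log(1/\delta)$. By (7), the negative term is $O(B)$. This gives the last term and completes the proof. $\blacksquare$

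## E Auxiliary Facts

We write $\mathrm{kl}(p,p')$ for the Kullback–Leibler divergence between Bernoulli laws.

**(F1) Chernoff bound.** If $X\sim\mathrm{Bin}(n,p)$, then $\mathbb P(X\le np/2)\le e^{-np/8}$.

**(F2) Chain rule.** Let $P,P'$ be the laws of a run of one algorithm with a bounded number of queries, in two experiments that differ only in their policies $\pi,\pi'$. Then
$$\mathrm{KL}(P\|P')=\sum_s\mathbb E_P[\text{number of queries at } s]\ \mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi'(\cdot\mid s)\big).$$
This also applies to runs stopped by a common rule. If both experiments first draw an index $\theta$ from the same prior, the divergence of the joint laws is the average of this expression over $\theta$.

**(F3) Change of measure.** For every event $F$, Pinsker's inequality gives $\mathrm{KL}(P\|P')\ge2(P(F)-P'(F))^2$. If $P(F)\ge1/2$, data processing gives
$$\mathrm{KL}(P\|P')\ge P(F)\log\frac1{P'(F)}-\log2\ge\frac12\log\frac1{4P'(F)} .$$

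**(F4) Bernoulli divergence.** We have $\mathrm{kl}(p',p)\le(p-p')^2/(p(1-p))$. In particular, $\mathrm{kl}(pe^{-\gamma},p)\le2p\gamma^2$ for $p\le1/2$ and $\gamma\ge0$.
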